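\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\what}{\widehat{w}}
\newcommand{\rhat}{\widehat{r}}
\newcommand{\zhat}{\widehat{z}}
\newcommand{\Mv}{\mathrm{Mv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Query Complexity Analysis\\ of Kernel-based Density Ratio Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every convex loss defines a kernel M-estimator of a density ratio. Kanamori, Suzuki and
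Sugiyama (2009) argued from condition numbers that the squared loss gives the estimator that is
easiest to compute. A condition number, however, depends on the parametrization and does not
exclude better algorithms. We determine, for every convex loss, sample size $n$, regularization
parameter $\lambda$ and accuracy, how many products with the Gram matrix are needed in the worst
case when the estimated ratio has a bounded moment. Up to logarithmic factors, the answer is an
explicit functional of the loss. A deterministic algorithm attains it, and no randomized
algorithm does better. At high accuracy the cost is $\lambda^{-1/3}$ for least squares,
$(n/\lambda^2)^{1/7}$ for the Hellinger distance, $(n/\lambda)^{1/4}$ for the Kullback-Leibler
divergence, and $n$ for kernel mean matching. Least squares is thus optimal among all
M-estimators. We also show that its polynomial advantage over the Kullback-Leibler estimator
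persists for the Gaussian kernel and i.i.d.\ samples.
\end{abstract}

\section{Introduction}

Density ratios supply the weights for covariate shift adaptation, the scores for outlier
detection, and the integrand for divergence estimation. They can be fitted directly in a
reproducing kernel Hilbert space (RKHS), by kernel mean matching (KMM) \citep{huang07}, by the
M-estimator attached to an $f$-divergence \citep{nguyen10}, or by least squares
\citep{kanamori09a}. The user therefore has to choose a loss function, and computational cost is
one of the few grounds on which the choice can be made before seeing the data.

\citet{kss09} compared these methods through the condition numbers of their Hessian matrices.
They showed that the kernel least-squares method (KuLSIF) minimizes the worst-case condition
number among M-estimators. They also observed that BFGS needs many more iterations for the
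Kullback-Leibler (KL) divergence and for KMM. This leaves open whether the other estimators are
harder to compute or were only written in an unfavorable form. Indeed, the same paper lowers the
condition number of KuLSIF by orders of magnitude simply by rewriting its objective.

In this paper we settle the question for all algorithms that use the Gram matrix through
matrix-vector products. These include gradient, quasi-Newton and Newton-CG methods, primal or
dual, with any preconditioner built from products or columns. Theorem~\ref{thm:main} gives the
complexity of \emph{every} convex loss $\psi$, smooth or not, up to logarithmic factors. It shows
that no loss is cheaper than least squares, and it identifies the losses that are more expensive.
Suppose that $\psi''$ grows like $(\psi')^\beta$ and that the estimated ratio has a bounded
$p$-th moment. Then the complexity at high accuracy is
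\[
 \min\big\{n,\ (n^{s}/\lambda)^{1/(3+s)}\big\},\qquad s=\max\{\beta/p-1,\,0\}.
\]
The case $s=0$ has the cube-root exponent known for linear systems and matrix games (see
Section~\ref{sec:model}). To our knowledge, the exponents for $s>0$ are new as upper bounds and
as lower bounds, and no characterization for general losses was available.
Theorem~\ref{thm:prob} separates KL from least squares for the Gaussian kernel and i.i.d.\
samples.

Section~\ref{sec:estimation} describes the estimators. Section~\ref{sec:analysis} defines the
computational model, reviews earlier work and states the results. Section~\ref{sec:reduction}
presents the algorithm, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the
appendices.

\section{Estimation of Density Ratio}\label{sec:estimation}

\subsection{Formulation and Notations}
We observe $X_1,\ldots,X_n$ from $P$ and $Y_1,\ldots,Y_m$ from $Q$, and the target is $dQ/dP$.
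Let $\HC$ be an RKHS with kernel $k$, inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. Put
\[
 K=(k(X_i,X_j))_{i,j\le n},\qquad \mu=\frac1m\sum_{j=1}^m k(\cdot,Y_j),\qquad
 b=(\mu(X_i))_{i\le n}.
\]
For $r,v\in\Real^n$ we use the normalized quantities
\[
 |r|_p=\Big(\frac1n\sum_i|r_i|^p\Big)^{1/p},\qquad (r,v)_n=\frac1n\sum_i r_iv_i,\qquad
 Ar=\frac1n\sum_i r_ik(\cdot,X_i).
\]
If $k(X_i,X_i)\le1$ for all $i$, then $\|Ar\|\le|r|_1$. The vector $r_{S^c}$ is $r$ with its
coordinates in $S$ set to zero. Throughout, $n\ge3$ and $\ell=\log n$. The regularization
parameter $\lambda$ and the accuracy $\eta$ lie in $(0,1]$.

\subsection{M-estimators and Their Dual Form}
Let $\psi:\Real\to\Real\cup\{\infty\}$ be a closed proper convex function with conjugate
$\varphi$, and let
\[
 \GC=\{(z,r): r\in\partial\psi(z)\}=\{(z,r): z\in\partial\varphi(r)\}.
\]
Our only assumption on the loss is that it can represent the ratio $1$, that is,
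$(z_1,1)\in\GC$ for some $z_1$. The M-estimator $\what$ minimizes
\begin{equation}\label{eq:primal}
 \frac1n\sum_{i=1}^n\psi(w(X_i))-\frac1m\sum_{j=1}^m w(Y_j)+\frac\lambda2\|w\|^2,\qquad w\in\HC .
\end{equation}
KuLSIF has $\psi(z)=z^2/2$. The KL estimator has $\psi(z)=-1-\log(-z)$ and $\varphi(r)=-\log r$.

For $r\in\Real^n$ let $w_r=(\mu-Ar)/\lambda$. With $\alpha=-r/(n\lambda)$, this is the
parametrization of \citet{kss09}. The optimality condition for \eqref{eq:primal} is
\begin{equation}\label{eq:kkt}
 \what=w_{\rhat},\qquad (\what(X_i),\rhat_i)\in\GC\quad(i=1,\ldots,n),
\end{equation}
and $\rhat_i$ is the estimated ratio at $X_i$. The dual objective is
\[
 F(r)=\frac1n\sum_i\varphi(r_i)+\frac\lambda2\|w_r\|^2
 =\frac1n\sum_i\varphi(r_i)-\frac{(b,r)_n}{\lambda}+\frac{\|Ar\|^2}{2\lambda}+\text{const}.
\]
Under \eqref{eq:kkt}, the subgradient inequality for $\varphi$ gives
\begin{equation}\label{eq:gap}
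 F(r)-F(\rhat)\ge\frac\lambda2\|w_r-\what\|^2 .
\end{equation}
When $\varphi$ is the indicator of an interval $[0,B_0]$, minimizing $F$ is KMM with its box
constraint and without the constraint on the mean weight.

\section{Query Complexity Analysis for Density Ratio Estimation}\label{sec:analysis}

\subsection{Query Complexity in Numerical Analysis and Optimization}\label{sec:model}

\begin{definition}
Fix $p\ge1$ and $M\ge2$. A kernel together with samples is an \emph{admissible instance} if
$k(X_i,X_i)\le1$ for all $i$ and \eqref{eq:kkt} has a solution with $|\rhat|_p\le M$. An
algorithm is given $\psi,n,\lambda,\eta,p,M$ and $b$. It chooses vectors $v$ adaptively, receives
$Kv$, and finally outputs $r\in\Real^n$. It \emph{succeeds} if $\|w_r-\what\|\le\eta$. Let
$\Mv_\psi$ be the least number of products with which a randomized algorithm can succeed with
probability at least $2/3$ on every admissible instance.
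\end{definition}

As usual in this model, arithmetic is exact and computation on known quantities is not charged.
The value or gradient of any objective studied by \citet{kss09} costs a bounded number of
products, and a column of $K$ costs one.

\begin{remark}\label{rem:promise}
For $p=1$, admissibility only asks that the estimated ratio have bounded total mass. This is
automatic if $\varphi$ is infinite on $(-\infty,0)$ and $0<k_0\le k\le1$, which is the kernel
assumption in the probabilistic evaluation of \citet{kss09}. In that case $F$ is coercive, so
$\rhat$ exists. If $|\rhat|_1>1$, then some $\rhat_i$ exceeds $1$, and
$\lambda z_1\le\lambda\what(X_i)\le1-k_0|\rhat|_1$. Hence $M=\max\{2,(1+|z_1|)/k_0\}$ works.
\end{remark}

For KuLSIF a good upper bound is classical, because $\rhat$ solves $(K/n+\lambda I)r=b$. If
$k\le1$, at most $j$ eigenvalues of $K/n$ exceed $1/j$. Conjugate gradient spends $j$ steps on
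these and then converges at the rate given by the condition number $1+1/(j\lambda)$
\citep{axelsson86}. Taking $j=\lceil\lambda^{-1/3}\rceil$ shows that, with no moment assumption,
\begin{equation}\label{eq:cg}
 O\big(\lambda^{-1/3}\log(2/(\lambda\eta))\big)\ \text{ products suffice for KuLSIF.}
\end{equation}
Lower bounds for randomized linear solvers were proved by \citet{braverman20} and
\citet{derezinski26}.

Beyond linear systems, \citet{kos26a,kos26b} solve $\ell_2$-$\ell_1$ matrix games to accuracy
$\epsilon$ with $\epsilon^{-2/3}$ products, up to logarithmic factors. This matches the
deterministic lower bound of \citet{kornowski25}; see \citet{wu26} for randomized algorithms.
\citet{ouyang26} minimizes a quadratic with bounded spectral norm over the $\ell_1$ ball at the
rate $1/T^3$ in $T$ products, and \citet{loginov26} treat $\ell_p$ balls. These works concern
bilinear or quadratic objectives. The additional difficulty in \eqref{eq:primal} is that the
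curvature of the loss can vary by powers of $n$ across the sample, and we do not know where it is
large.

\subsection{Query Complexity of M-Estimators}

For two points $(z,r),(z',r')\in\GC$ with $r<r'$, write
\[
 \Delta r=r'-r,\qquad \Delta z=z'-z\ge0,\qquad \theta=\max\{1,|r|,|r'|\}^{-p}.
\]
Taking the supremum over all such pairs, define
\begin{equation}\label{eq:N}
 N_\psi=\sup\,\min\bigg\{n\theta,\ \Big(\frac{\theta\,\Delta r}{\lambda\,\Delta z}\Big)^{1/3},\
 \Big(\frac{\theta\,\Delta r}{\lambda\eta}\Big)^{2/3}\bigg\},
\end{equation}
with the conventions $1/0=\infty$ and $\sup\emptyset=0$.

\begin{theorem}[Query Complexity]\label{thm:main}
There are a universal constant $c>0$ and a constant $C$ depending only on $p$ and $M$ such that,
for every $\psi,n,\lambda$ and $\eta$,
\[
 \frac{c\,N_\psi}{(\log n)^{1/3}}-1\ \le\ \Mv_\psi\ \le\
 C\,(1+N_\psi)\,\log n\,\log^2\frac{n}{\lambda\eta}.
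\]
The upper bound is attained by a deterministic algorithm.
\end{theorem}

The upper bound is proved in Section~\ref{sec:reduction} and the lower bound in
Appendix~\ref{app:lower}. By \eqref{eq:gap} and the strong convexity of \eqref{eq:primal}, the
lower bound also applies to reaching a primal or dual objective error of $\lambda\eta^2/2$.

The formula can be read as follows. Up to a constant, $\theta$ is the largest fraction of the
sample on which the estimated ratio can be as large as $\max\{|r|,|r'|\}$. The first entry of
\eqref{eq:N} is the cost of reading the columns of these samples. The quotient
$\Delta r/\Delta z$ is the mean curvature of $\psi$ on $[z,z']$, so the second entry is the
analogue of \eqref{eq:cg} for their part of the Hessian. The third entry discards intervals that
are too short to matter at accuracy $\eta$.

\subsection{Min-max Evaluation}

We first obtain an algorithm-independent form of the min-max theorem of \citet{kss09}.

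\begin{corollary}[Min-max Evaluation]
For KuLSIF, $N_\psi\le\min\{n,\lambda^{-1/3}\}$. For every $\psi$ that is not affine, there is
$c_\psi>0$ such that $N_\psi\ge c_\psi\min\{n,\lambda^{-1/3}\}$ for all $n,\lambda,\eta$. Thus
KuLSIF has the least complexity among all such M-estimators, up to logarithmic factors.
\end{corollary}
\begin{proof}
For KuLSIF, $\Delta r=\Delta z$ and $\theta\le1$. For the second claim, insert any fixed pair
into \eqref{eq:N}.
\end{proof}

Next we determine which losses tie with KuLSIF. Recall that $\psi''(z)=1/\varphi''(r)$ for
$(z,r)\in\GC$ in the smooth case.

\begin{corollary}[Polynomial Growth of Curvature]\label{cor:power}
Let $\beta\ge0$. Suppose that $\varphi$ is twice continuously differentiable on the interior of
its domain, which contains $[1,\infty)$. Suppose also that
$1/\varphi''(r)\le C_0\max\{1,|r|\}^\beta$ there and that $1/\varphi''(r)\ge c_0r^\beta$ for
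$r\ge1$. If $\eta\le n^{-3}$, then, up to factors depending only on $c_0,C_0,\beta,p$,
\[
 N_\psi\asymp\min\big\{n,\ (n^s/\lambda)^{1/(3+s)}\big\},\qquad s=\max\{\beta/p-1,0\}.
\]
\end{corollary}
\begin{proof}
Call the right-hand side $N$, so that $1\le N\le n$. Every pair has
$\theta\Delta r/\Delta z\le C_0\theta^{-s}$. The geometric mean of $n\theta$ and
$(\theta^{-s}/\lambda)^{1/3}$ with weights $s/(3+s)$ and $3/(3+s)$ is
$(n^s/\lambda)^{1/(3+s)}$. This gives the upper bound.

For the lower bound take $r'=2r$, where $r=1$ if $s=0$ and $r=(n/N)^{1/p}$ if $s>0$. Up to
constants, the first entry of \eqref{eq:N} is at least $N$, and the second is at least
$((n/N)^s/\lambda)^{1/3}\ge N$. The third is at least a constant times $n$, because
$\theta\Delta r\ge2^{-p}/n$.
\end{proof}

Table~\ref{tbl:main} lists the standard estimators. Its last column uses the regularization
parameter from the experiments of \citet{kss09}.

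\begin{table}[ht]
\centering
\caption{Number of products, up to logarithmic factors and capped at $n$, for $p=1$ and
$\eta=n^{-3}$.}
\label{tbl:main}
\vspace{2mm}
\begin{tabular}{|l|c|c|c|c|}\hline
Estimator & $\varphi(r)$ & $\beta$ & $\Mv_\psi$ & $\lambda=n^{-0.9}$\\ \hline
KuLSIF & $r^2/2$ & $0$ & $\lambda^{-1/3}$ & $n^{0.3}$\\
Log-linear model & $r\log r$ & $1$ & $\lambda^{-1/3}$ & $n^{0.3}$\\
Hellinger & $(\sqrt r-1)^2$ & $3/2$ & $(n/\lambda^2)^{1/7}$ & $n^{0.4}$\\
KL & $-\log r$ & $2$ & $(n/\lambda)^{1/4}$ & $n^{0.475}$\\
Jensen-Shannon & $r\log r-(1+r)\log\frac{1+r}{2}$ & $2$ & $(n/\lambda)^{1/4}$ & $n^{0.475}$\\
Neyman $\chi^2$ & $(r-1)^2/r$ & $3$ & $(n^2/\lambda)^{1/5}$ & $n^{0.58}$\\
KMM & indicator of $[0,B_0]$ & -- & $n$ & $n$\\ \hline
\end{tabular}
\end{table}

\begin{example}
For KMM with $B_0\ge1$, the pair $(0,0),(0,1)$ has $\Delta z=0$, and every pair has
$\theta\Delta r\le2$. Hence $N_\psi\asymp\min\{n,\epsilon^{-2/3}\}$, where $\epsilon=\lambda\eta$
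is the accuracy of the reweighted mean $Ar$. This recovers the exponent of matrix games.
\end{example}

\begin{example}
In Corollary~\ref{cor:power} with $\beta>0$, the curvatures $\psi''(\what(X_i))$ have a bounded
moment of order $\gamma=p/\beta$. For curvatures with tail index $\gamma$, the condition number
bounds of \citet[Example~1]{kss09} contain a factor close to $n^{1/\gamma}$ for every finite
$\gamma$. The complexity instead has a threshold at $\gamma=1$. Heavy tails cost nothing when
$\gamma\ge1$, and they cost a power of $n$ when $\gamma<1$. For instance, KL is as cheap as
KuLSIF if $p\ge2$, and is polynomially more expensive if $p<2$ and $\lambda\ge1/n$.
\end{example}

\subsection{Probabilistic Evaluation}

The lower bound in Theorem~\ref{thm:main} chooses the kernel and the samples adversarially. The
next theorem uses a fixed kernel and i.i.d.\ samples.

\begin{theorem}[Probabilistic Evaluation]\label{thm:prob}
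There are universal constants $c>0$ and $n_0$ with the following property. Consider the KL
estimator with $m=n\ge n_0$, $n^{-2}\le\lambda\le1$ and $\eta\le n^{-1/2}$. Suppose that either
\begin{enumerate}
\item[(a)] $k(x,x')=x^\top x'$ on the unit sphere of $\Real^n$, and a randomized algorithm uses
at most $c\,(n/\lambda)^{1/4}/\sqrt{\log n}$ products; or
\item[(b)] $k(x,x')=\exp(-\|x-x'\|^2/2)$ on $\Real^n$, and a randomized algorithm uses at most
$c\,(n/\lambda)^{1/6}/\sqrt{\log n}$ products.
\end{enumerate}
Then there are distributions $P$ and $Q\ll P$ such that, on i.i.d.\ samples from them, the
algorithm succeeds with probability at most $1/4$. The samples form an admissible instance for
$p=1$, $M=2$ with probability tending to one.
\end{theorem}

The proof is in Appendix~\ref{app:prob}. The distributions depend on $n$ and $\lambda$. The
convergence theorem of \citet{kss09} assumes $\lambda^{-1}=O(n^{1-\delta})$ for some $\delta>0$.
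For every such choice and $\eta=n^{-1/2}$, part (b) and \eqref{eq:cg} show that the Gaussian KL
estimator can require $n^{\delta/6}$ times as many products as KuLSIF on the same data, up to
logarithmic factors.

\section{Reduction of the Number of Products}\label{sec:reduction}

Only a few samples can carry a large estimated ratio, so we can afford to read their columns.
\citet{ouyang26} also reads the columns of large coordinates, in order to control the Euclidean
norm of the remaining part. Here the purpose is to remove the coordinates on which $\varphi$ is
flat. The next lemma shows that it is enough to remove the large coordinates of the
\emph{current} point. Those of the unknown solution may remain.

Fix $T=\lfloor N_\psi\rfloor+1$, $R=(n/T)^{1/p}$ and $B=1+2M^p$. If $R<4$, we read all
$n\le4^pT$ columns and solve the problem exactly. So assume $R\ge4$.

\begin{lemma}\label{lem:curv}
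Let $(z_i,r_i),(\zhat_i,\rhat_i)\in\GC$ for all $i$, and let $|r|_p,|\rhat|_p\le M$. If
$|r_i|\le R/2$ for all $i\notin S$, then
\[
 |(r-\rhat)_{S^c}|_1^2\le9B\lambda T^3\big\{(z-\zhat,r-\rhat)_n+B\lambda\eta^2\big\}.
\]
\end{lemma}
\begin{proof}
We claim that every pair as in \eqref{eq:N} with $\min\{|r|,|r'|\}\le R/2$ satisfies
\begin{equation}\label{eq:dich}
 \theta\Delta r\le3\max\{\lambda T^3\Delta z,\ \lambda\eta T^{3/2}\}.
\end{equation}
If $\max\{|r|,|r'|\}\le R$, then $n\theta\ge T>N_\psi$. One of the other two entries of
\eqref{eq:N} is therefore less than $T$, which is \eqref{eq:dich} without the factor $3$.

Otherwise we may assume by symmetry that $|r|\le R/2$ and $r'>R$. Then $R$ is interior to the
domain of $\varphi$, so $(z'',R)\in\GC$ for some $z''\in[z,z']$. Moreover,
\[
 \theta\Delta r\le\tfrac32(r')^{1-p}\le\tfrac32R^{1-p}\le3R^{-p}(R-r).
\]
The first case, applied to $(z,r)$ and $(z'',R)$, now gives \eqref{eq:dich}.

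Whichever term attains the maximum, \eqref{eq:dich} implies
$\theta(\Delta r)^2\le9\lambda T^3(\Delta z\,\Delta r+\lambda\eta^2/\theta)$. Apply this to each
$i\notin S$, with $\theta_i=\max\{1,|r_i|,|\rhat_i|\}^{-p}$. Since $\frac1n\sum_i\theta_i^{-1}\le B$,
the Cauchy-Schwarz inequality gives
\[
 |(r-\rhat)_{S^c}|_1^2\le\frac Bn\sum_{i\notin S}\theta_i(r_i-\rhat_i)^2 .
\]
The result follows because $(z_i-\zhat_i)(r_i-\rhat_i)\ge0$ for $i\in S$ as well.
\end{proof}

The second ingredient is a solver for problems that grow quadratically in the $\ell_1$ norm
outside $S$.

\begin{lemma}\label{lem:inner}
Let $\Phi(r)=h(r)+\|Ar\|^2/(2\lambda)$, where $h$ is a known closed proper convex function with
domain in $\{|r|_1\le M\}$. Suppose that $K_{ii}\le1$ for all $i$ and that the columns of $K$
indexed by $S$ are known. Suppose also that, for a minimizer $\bar r$ and a known $\sigma>0$,
\[
 \Phi(r)-\Phi(\bar r)\ge\sigma|(r-\bar r)_{S^c}|_1^2\quad\text{for all }r.
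\]
Then a deterministic algorithm finds $r$ with $\Phi(r)\le\Phi(\bar r)+\epsilon$ using
\[
 O\Big(\big\{1+(\ell^2/(\lambda\sigma))^{1/3}\big\}\log\big(2+M^2/(\lambda\epsilon)\big)\Big)
\]
products.
\end{lemma}

The proof is in Appendix~\ref{app:inner}. We combine the two lemmas in a proximal point method
whose proximal term ignores the columns already read.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Put $q=1+1/\ell$, so that $|v|_1^2\le|v|_q^2\le8|v|_1^2$. We use the fact that the Bregman
divergence of $|\cdot|_q^2$ between $v$ and $v'$ is at least $(q-1)|v-v'|_q^2$ for $1<q\le2$
\citep{ball94}. Set
\[
 \nu=\frac1{288B\lambda T^3},\qquad \delta=\min\{1/n,\lambda\eta\},\qquad
 r^0=\one,\qquad S_0=\emptyset .
\]
In round $j=0,1,\ldots$ we perform two steps.
\begin{enumerate}
\item Use Lemma~\ref{lem:inner} with $\sigma=\nu/\ell$ to find $r^{j+1}$ minimizing
\[
 \Phi(r)=F(r)+\nu|(r-r^j)_{S_j^c}|_q^2\qquad\text{over } |r|_p\le M
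\]
up to error $\sigma\delta^2$.
\item Put $S_{j+1}=S_j\cup\{i:|r^{j+1}_i|>R/4\}$ and read the new columns.
\end{enumerate}
The first step costs $O(T\ell\log(n/(\lambda\eta)))$ products. The second costs at most
$n(4M/R)^p=(4M)^pT$.

Let $\rho_j=|(r^j-\rhat)_{S_j^c}|_1$, and let $\bar r$ be an exact minimizer in round $j$. By
quadratic growth, $|(r^{j+1}-\bar r)_{S_j^c}|_1\le\delta$. Thus each coordinate outside $S_j$ is
correct to within $n\delta\le R/4$, and $|\bar r_i|\le R/2$ for $i\notin S_{j+1}$.

The vector $\one$ lies in the domain of $F$ and in the interior of the constraint set, so the
sum rule for subgradients applies at $\bar r$. It provides
$\bar z_i\in\partial\varphi(\bar r_i)$ for which the first-order condition holds. Testing this
condition at $\rhat$ and using convexity of the proximal term, we get
\[
 \frac1n\sum_i\big(\bar z_i-w_{\bar r}(X_i)\big)(\bar r_i-\rhat_i)
 \le\nu|(\rhat-r^j)_{S_j^c}|_q^2\le8\nu\rho_j^2 .
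\]
Let $\zhat_i=\what(X_i)$. Since
$\ip{w_{\bar r}-\what}{A(\bar r-\rhat)}=-\lambda\|w_{\bar r}-\what\|^2\le0$, it follows that
$(\bar z-\zhat,\bar r-\rhat)_n\le8\nu\rho_j^2$. Lemma~\ref{lem:curv} with $S=S_{j+1}$ gives
\[
 \rho_{j+1}\le\delta+\big(\rho_j^2/4+9B^2\lambda^2\eta^2T^3\big)^{1/2}
 \le\rho_j/2+4B\lambda\eta T^{3/2}.
\]
As $\rho_0\le2M$, we have $\rho_J\le9B\lambda\eta T^{3/2}$ for
$J=\lceil\log_2(2M/(\lambda\eta))\rceil$. Comparing $r^{J+1}$ with $\rhat$ in round $J$ yields
\[
 F(r^{J+1})-F(\rhat)\le8\nu\rho_J^2+\sigma\delta^2\le3B\lambda\eta^2 .
\]
By \eqref{eq:gap}, $\|w_{r^{J+1}}-\what\|\le\sqrt{6B}\,\eta$. Finally we run the algorithm with
$\eta/\sqrt{6B}$ in place of $\eta$, which increases $N_\psi$ by a factor of at most
$(6B)^{1/3}$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

The number of Gram matrix products needed to compute a kernel M-estimator is given by
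\eqref{eq:N}, up to logarithmic factors. The preference for least squares that \citet{kss09}
drew from condition numbers is therefore correct for every algorithm in this model. The tail of
the estimated ratio decides how large the advantage is.

Two questions are not settled here. For the Gaussian kernel, the exponent of $n/\lambda$ for the
KL estimator is only located between $1/6$ and $1/4$. Also, we count products and not arithmetic
operations. We have not bounded the cost of the convex subproblems in our algorithm, and our
lower bounds do not restrict the running time of methods that read individual entries of $K$ or
the sample points themselves.

\appendix

\section{Proof of Lemma~\ref{lem:inner}}\label{app:inner}

We use an accelerated level method \citep{lemarechal95,lan15} with the Nystr\"om lower model of
the quadratic, which is also the model used by \citet{ouyang26}. The idea of charging the model
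errors to a weighted trace comes from \citet{kos26a}. Our weights are running maxima of the
iterates. They are paid for by the Bregman potential, much as Ouyang's Huber potential pays for
the columns read.

\paragraph{Phases.}
We maintain a point $x$ with $Kx$ known, and a lower bound $\underline\Phi\le\Phi(\bar r)$. Let
$\Delta=\Phi(x)-\underline\Phi$. Initially $x$ minimizes $h$ and $\underline\Phi=h(x)$, so
$\Delta\le M^2/(2\lambda)$. Put
\[
 \Phi_\circ=\Phi(x)-\Delta/2,\qquad t_*=\big\lceil4+18(\ell^2/(\lambda\sigma))^{1/3}\big\rceil .
\]
We describe a phase that uses at most $t_*$ products and, \emph{if $\Phi(\bar r)\le\Phi_\circ$},
finds $x'$ with $\Phi(x')\le\Phi_\circ+\Delta/4$. If the phase finds such a point, we replace $x$
by it. Otherwise we replace $\underline\Phi$ by $\Phi_\circ$. In both cases $\Delta$ is
multiplied by at most $3/4$, and the lemma follows.

\paragraph{One phase.}
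Let $\rho=\sqrt{\Delta/\sigma}$ and $y(r)=(r-x)_{S^c}/(n\rho)$. By the growth assumption,
$u=y(\bar r)$ satisfies $\sum_i|u_i|\le1$. For a vector $\omega$ of positive weights, define the
Bregman divergence
\[
 D_\omega(y',y)=\sum_i\int_{y_i}^{y_i'}\frac{y'_i-s}{\max\{\omega_i,|s|\}}\,ds .
\]
Start from $v^0=x$, $y^0=0$ and $\omega^0_i=1/n$. At step $t=0,\ldots,t_*-1$, let $\Pi_t$ be the
orthogonal projection of $\HC$ onto the span of $Av^0,\ldots,Av^t$ and $k(\cdot,X_i)$, $i\in S$.
The convex function
\[
 \Phi_t(r)=h(r)+\|\Pi_tAr\|^2/(2\lambda)\le\Phi(r)
\]
is determined by the products made so far. If the compact convex set $\{\Phi_t\le\Phi_\circ\}$ is
empty, stop. Otherwise let $v^{t+1}$ minimize $D_{\omega^t}(y(r),y^t)$ over this set, query
$Kv^{t+1}$, and put
\[
 y^{t+1}=y(v^{t+1}),\qquad \omega^{t+1}_i=\max\{\omega^t_i,|y^{t+1}_i|\},\qquad
 e_t=\|(I-\Pi_t)Av^{t+1}\| .
\]
From now on assume $\Phi(\bar r)\le\Phi_\circ$, so that every set $\{\Phi_t\le\Phi_\circ\}$
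contains $\bar r$.

\paragraph{The weights stay small.}
The projection inequality for Bregman divergences gives
\begin{equation}\label{eq:pyth}
 D_{\omega^t}(u,y^t)-D_{\omega^t}(u,y^{t+1})\ge D_{\omega^t}(y^{t+1},y^t)
 \ge\frac12\sum_i\frac{(y^{t+1}_i-y^t_i)^2}{\omega^{t+1}_i},
\end{equation}
where the last step uses $|y_i^t|,|y_i^{t+1}|\le\omega_i^{t+1}$. Next,
\[
 \frac{\partial}{\partial\omega_i}D_\omega(u,y)=-\frac1{\omega_i^2}\int_{I_i}|u_i-s|\,ds,
\]
where $I_i$ is the part of the interval between $u_i$ and $y_i$ that lies in
$(-\omega_i,\omega_i)$. This derivative is never positive. If $2|u_i|\le\omega_i\le|y_i|$, then
$I_i$ has the endpoint $u_i$ and length at least $\omega_i/2$, so the derivative is at most
$-1/8$. Hence raising the weights from $\omega^t$ to $\omega^{t+1}$ does not increase
$D_\omega(u,y^{t+1})+\frac18\sum_i(\omega_i-2|u_i|)_+$. The nonnegative potential
\[
 \Psi_t=D_{\omega^t}(u,y^t)+\frac18\sum_i(\omega^t_i-2|u_i|)_+
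\]
therefore decreases at each step by at least the right-hand side of \eqref{eq:pyth}. Initially,
\[
 \Psi_0\le\sum_i|u_i|\int_0^1\frac{ds}{\max\{1/n,s\}}+\frac18\le\ell+\frac98\le\frac{17}8\ell .
\]
For the final weights $\omega=\omega^{t_*}$ we conclude that
\begin{equation}\label{eq:weights}
 \sum_i\omega_i\le2+8\Psi_0\le19\ell,\qquad
 \sum_{t,i}\frac{(y^{t+1}_i-y^t_i)^2}{\omega_i}\le\frac{17}4\ell .
\end{equation}

\paragraph{The model errors are summable.}
Let $g_t=(I-\Pi_t)Av^{t+1}/e_t$, or $g_t=0$ if $e_t=0$. The nonzero $g_t$ are orthonormal. Since
$g_t$ is orthogonal to $Av^t$ and to $k(\cdot,X_i)$ for $i\in S$,
\[
 e_t=\ip{A(v^{t+1}-v^t)}{g_t}=\rho\sum_i(y^{t+1}_i-y^t_i)\,g_t(X_i).
\]
Bessel's inequality gives $\sum_tg_t(X_i)^2\le k(X_i,X_i)\le1$. By the Cauchy-Schwarz inequality
and \eqref{eq:weights},
\[
 \sum_te_t\le\rho\Big(\frac{17}4\ell\cdot19\ell\Big)^{1/2}\le9\rho\ell .
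\]

\paragraph{Averaging.}
At least $t_*/2$ steps have $e_t\le\bar e:=18\rho\ell/t_*$. Let $x^0=x$ and $\gamma=4/t_*$. On
those steps put $x^{t+1}=(1-\gamma)x^t+\gamma v^{t+1}$, and on the others put $x^{t+1}=x^t$.
Since $(I-\Pi_t)Ax^t=0$, each step of the first kind satisfies
\[
 \Phi(x^{t+1})=\Phi_t(x^{t+1})+\frac{\gamma^2e_t^2}{2\lambda}
 \le(1-\gamma)\Phi(x^t)+\gamma\Phi_\circ+\frac{\gamma^2\bar e^2}{2\lambda}.
\]
Therefore
\[
 \Phi(x^{t_*})-\Phi_\circ\le\frac{\exp(-2)\Delta}{2}+\frac{\gamma\bar e^2}{2\lambda}
 \le\frac\Delta8+\frac{648\,\ell^2\Delta}{\lambda\sigma t_*^3}\le\frac\Delta4 .
\]
The vector $Kx^{t_*}$ is a combination of products already made, so we can take $x'=x^{t_*}$.
\qed

\section{Proof of the Lower Bound in Theorem~\ref{thm:main}}\label{app:lower}

We hide a Gaussian linear system in a small fraction of the sample. The dimension of this system
must be proportional to the number of products, because only $n\theta$ samples are available to
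hold it.

\subsection{A Hard Linear System}

The conditioning argument in the next proof is that of \citet{braverman20}.

\begin{lemma}\label{lem:wishart}
Let $d\ge600$, let $H$ be a $d\times(d+1)$ matrix of independent standard normal variables, and
let $W=H^\top H$. An algorithm that makes at most $d/25-1$ products with $W$ outputs a vector $x$
with $x_{d+1}=1$ and $\|Hx\|\le0.01$ with probability at most $1/6$.
\end{lemma}
\begin{proof}
Fix the internal randomness and append the output as a last query. We may assume that there are
$k=\lfloor d/25\rfloor$ queries $v_1,\ldots,v_k$ and that they are orthonormal. Since
$\|Hx\|^2=x^\top Wx$, success is a function of the answers.

We run the algorithm on Gaussian matrices $H$ with $D=d$ rows and with $D=d+1$ rows. In the
second case, $\|Hx\|$ is at least the distance from the last column to the span of the others.
This distance is distributed as $|N(0,1)|$, so success has probability at most $0.01$.

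It remains to compare the two laws of the answers. Let $P_j$ and $\Pi_j$ be the projections onto
the spans of $v_1,\ldots,v_j$ and of $Hv_1,\ldots,Hv_j$. We claim that, given
$(Hv_i,Wv_i)_{i\le j}$, the matrix $H_j=(I-\Pi_j)H$ is a standard Gaussian map from the range of
$I-P_j$ to the range of $I-\Pi_j$. This is clear for $j=0$. Assuming it for $j$, put
$h=H_jv_{j+1}$. Then
\[
 Wv_{j+1}=H^\top\Pi_jHv_{j+1}+\|h\|^2v_{j+1}+\|h\|\zeta,\qquad
 \zeta=(I-P_{j+1})H_j^\top h/\|h\| .
\]
By rotation invariance, $\|h\|^2\sim\chi^2_{D-j}$, the vector $\zeta$ is standard normal on the
range of $I-P_{j+1}$ and independent of $h$, and $H_{j+1}$ is standard Gaussian given both. This
proves the claim.

With $U=(v_1,\ldots,v_j)$, the matrix $H^\top\Pi_jH=WU(U^\top WU)^{-1}U^\top W$ is a function of
the earlier answers. So $D$ affects the conditional law of the next answer only through
$\chi^2_{D-j}$. For $a=d-j$, the symmetrized KL divergence between $\chi_a^2$ and $\chi^2_{a+1}$
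is
\[
 \tfrac12\big(E\log\chi^2_{a+1}-E\log\chi^2_a\big)\le\tfrac12E[\chi_1^2]\,E[1/\chi_a^2]
 =\frac1{2(a-2)}\le\frac1d .
\]
By the chain rule and Pinsker's inequality, the two laws are within total variation distance
$\sqrt{k/(2d)}<0.15$.
\end{proof}

\subsection{Localization of the Estimator}

We identify a sample point $x$ with its feature $k(\cdot,x)$.

\begin{lemma}\label{lem:plant}
Suppose that $X_1,\ldots,X_n$ take the values $f_0,\ldots,f_N$ with relative frequencies
$u_0,\ldots,u_N>0$, and that
\begin{equation}\label{eq:Gamma}
 \max_j|\delta_j|\le\Gamma\Big\|\sum_{j=0}^N\delta_jf_j\Big\|\qquad\text{for all }\delta .
\end{equation}
Let $(z,r),(z',r')\in\GC$ with $r<r'$. Suppose that
$\mu=\lambda w^\circ+\sum_{j=0}^Nu_jr_j^\circ f_j$, where $(\ip{w^\circ}{f_0},r_0^\circ)\in\GC$.
Suppose also that, for every $j\ge1$,
\[
 \Big|r_j^\circ-\frac{r+r'}2\Big|\le\frac{\Delta r}4,\qquad
 \max_{\zeta\in[z,z']}|\ip{w^\circ}{f_j}-\zeta|\le h,\qquad
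 \lambda N\Gamma^2h<\frac{u_j\Delta r}4 .
\]
Then \eqref{eq:kkt} has a solution with $\|\what-w^\circ\|\le N\Gamma h$. Its estimated ratio
lies in $(r,r')$ at $f_1,\ldots,f_N$, and is within $\lambda N\Gamma^2h/u_0$ of $r_0^\circ$ at
$f_0$.
\end{lemma}
\begin{proof}
Let $\widetilde\varphi$ equal $\varphi$ on $[r,r']$, and extend it affinely with slope $z$ on the
left and slope $z'$ on the right. It is convex, and all its subgradients lie in $[z,z']$. The
$f_j$ are linearly independent by \eqref{eq:Gamma}. Hence
\[
 u_0\varphi(\rho_0)+\sum_{j\ge1}u_j\widetilde\varphi(\rho_j)
 +\frac1{2\lambda}\Big\|\mu-\sum_{j\ge0}u_j\rho_jf_j\Big\|^2
\]
has a minimizer $\rho$. The function $w=(\mu-\sum_ju_j\rho_jf_j)/\lambda$ satisfies
$\ip w{f_0}\in\partial\varphi(\rho_0)$ and $\ip w{f_j}\in\partial\widetilde\varphi(\rho_j)$ for
$j\ge1$.

Put $\delta_j=u_j(\rho_j-r_j^\circ)$. Then $\lambda(w-w^\circ)=-\sum_j\delta_jf_j$, so
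$|\delta_j|\le\Gamma\lambda\|w-w^\circ\|$. Moreover,
\[
 \lambda\|w-w^\circ\|^2=-\sum_{j\ge0}\delta_j\ip{w-w^\circ}{f_j}
 \le N\Gamma\lambda\|w-w^\circ\|\,h,
\]
because the term $j=0$ contributes a nonpositive amount by monotonicity of $\partial\varphi$.
Thus $\|w-w^\circ\|\le N\Gamma h$ and $|\delta_j|\le\lambda N\Gamma^2h$. It follows that
$\rho_j\in(r,r')$ for $j\ge1$. On this interval $\partial\widetilde\varphi=\partial\varphi$, so
$(w,\rho)$ solves \eqref{eq:kkt}.
\end{proof}

\subsection{The Features}\label{app:features}

Let $d\le n$ exceed a large universal constant. Write the matrix of Lemma~\ref{lem:wishart} as
$H=(G\ \,g)$ with $G$ square, and put $\xi=G^{-1}g$ and $L=C_1\sqrt\ell$. Let $\EC$ be the event
that
\[
 \|H\|\le2.5\sqrt d,\qquad \max_j|\xi_j|\le L,\qquad
 \text{every row of $G^{-1}$ has norm at most }L .
\]
For a large universal $C_1$ we have $\Pr(\EC)\ge0.97$. Indeed, the first condition fails with
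probability at most $0.01$, by the bound
$\Pr(\|H\|>\sqrt d+\sqrt{d+1}+x)\le\exp(-x^2/2)$ \citep{davidson01}. The vector $(\xi,-1)$ spans
the kernel of $H$, which is a uniformly random line. So $\xi$ is distributed as a standard normal
vector divided by an independent standard normal variable, and $\max_j|\xi_j|\le L/100$ with
probability at least $0.99$. Finally, given $G$, the variable $\xi_j$ is centered normal with
standard deviation equal to the norm of row $j$ of $G^{-1}$. Hence the probability that
$\max_j|\xi_j|\le L/100$ while some row has norm above $L$ is at most $0.01$.

Work in an orthogonal sum $E\oplus\bar E\oplus\mathrm{span}(e_0,e_1,e_2)$, where $E$ and $\bar E$
are copies of $\Real^d$ and the $e_i$ are orthonormal. Let $a_1,\ldots,a_d,a\in E$ be the columns
of $H/(5\sqrt d)$, and let $V$ be the Gram matrix of $a_1,\ldots,a_d$. On $\EC$,
\begin{equation}\label{eq:V}
 \frac{I}{25d^2L^2}\preceq V\preceq\frac I4,\qquad \|a\|\le\frac12 .
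\end{equation}
Choose $\bar a_1,\ldots,\bar a_d\in\bar E$ with Gram matrix $I-V$. For parameters $0<t\le1/4$ and
$0<\varepsilon\le1/2$, define the unit vectors
\[
 f_0=\varepsilon e_1+\sqrt{1-\varepsilon^2}\,e_0,\qquad
 f_j^\pm=\sqrt{1-t}\,e_1+\sqrt t\,(\bar a_j\pm a_j)\quad(j=1,\ldots,d).
\]
They satisfy
\begin{equation}\label{eq:planted}
 \sum_j\frac{\xi_j}2(f_j^+-f_j^-)=\sqrt t\,a .
\end{equation}
Let $v=\delta_0f_0+\sum_{j,\pm}\delta_j^\pm f_j^\pm$. Its components along $e_0$, $\bar E$ and
$E$ show, respectively, that
\[
 |\delta_0|\le2\|v\|,\qquad |\delta_j^++\delta_j^-|\le2\|v\|/\sqrt t,\qquad
 |\delta_j^+-\delta_j^-|\le5L\sqrt{d/t}\,\|v\| .
\]
So \eqref{eq:Gamma} holds on $\EC$ with
\[
 N=2d,\qquad \Gamma=4L\sqrt{d/t}.
\]

\begin{lemma}\label{lem:reduction}
Fix, independently of $H$, an assignment of $X_1,\ldots,X_n$ to the points $f_0,f_j^\pm$. Suppose
that $\mu$ is the sum of a fixed linear combination of $e_0,e_1,f_j^\pm$, of $\tau\sqrt t\,a$
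with a fixed $\tau>0$, and of an arbitrary multiple of $e_2$. Let $w^\circ$ be orthogonal to $E$;
it may depend on $H$. If an algorithm makes at most $d/60$ products with $K$ and outputs $r$,
then
\[
 \Pr\Big(\EC\ \text{and}\ \lambda\|w_r-w^\circ\|\le\frac{\tau\sqrt t}{500\sqrt d}\Big)\le\frac16 .
\]
\end{lemma}
\begin{proof}
Apart from known constants, the only inner products among the sample points are
$\ip{f_j^+}{f_l^-}=1-t+t(I-2V)_{jl}$. Thus a product with $K$ can be simulated by two products
with $W$, and $b$ can be computed with three. We run the simulation by these formulas whether or
not $\EC$ holds, and stop it at its budget. It uses at most $d/30+3\le d/25-1$ products.

The component of $\lambda w_r$ in $E$ is $\tau\sqrt t\,Hx/(5\sqrt d)$, where $x$ can be computed
from $r$ and has $x_{d+1}=1$. On the event in question, $\|Hx\|\le0.01$. Now apply
Lemma~\ref{lem:wishart}.
\end{proof}

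\subsection{Completion of the Proof}

Fix a pair $(z,r),(z',r')$, and let $N_0$ be the corresponding minimum in \eqref{eq:N}. Put
$d=\lfloor c_1N_0/L^{2/3}\rfloor$ for a small universal $c_1$. We may assume that $d$ exceeds a
large universal constant, since otherwise the claimed bound with $N_0$ in place of $N_\psi$ is
trivial for small $c$. Note that $16d\le N_0\le n\theta$.

Take $t=1/4$, $\varepsilon=1/2$ and the linear kernel. Place $\lfloor n\theta/(16d)\rfloor$ of
the $X_i$ at each $f_j^\pm$, and the others at $f_0$. The frequency $u$ of each $f_j^\pm$ and the
frequency $u_0$ of $f_0$ satisfy
\[
 \frac\theta{32d}\le u\le\frac\theta{16d},\qquad u_0\ge\frac78 .
\]
Let $w^\circ\in\mathrm{span}(e_0,e_1)$ be the vector with $\ip{w^\circ}{f_j^\pm}=z$ and
$\ip{w^\circ}{f_0}=z_1$. Set $\tau=u\Delta r/(2L)$, and put every $Y_j$ at the point
\[
 \mu=\lambda w^\circ+u_0f_0+u\,\frac{r+r'}2\sum_{j,\pm}f_j^\pm+\tau\sqrt t\,a .
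\]
By \eqref{eq:planted}, $\mu$ has the form required in Lemma~\ref{lem:plant}, with $r_0^\circ=1$,
$h=\Delta z$, and
\[
 r_j^{\circ\pm}=\frac{r+r'}2\pm\frac{\tau\xi_j}{2u}.
\]
On $\EC$, the last term has absolute value at most $\Delta r/4$.

The definition of $N_0$ gives $\lambda\Delta z\le32du\Delta r/N_0^3$ and
$\lambda\eta\le32du\Delta r/N_0^{3/2}$. With $\Gamma=8L\sqrt d$ and $d^3L^2/N_0^3\le c_1^3$, we
obtain
\[
 \lambda N\Gamma^2h\le4096\,c_1^3\,u\Delta r,\qquad
 \lambda(N\Gamma h+\eta)\le\big(1024c_1^3+64c_1^{3/2}\big)\frac\tau{\sqrt d}.
\]
Choose $c_1$ so that the first bound is less than $u\Delta r/4$ and the second is at most
$\tau/(1000\sqrt d)$. Then Lemma~\ref{lem:plant} applies on $\EC$. Since $\theta\Delta r\le2$, the
estimated ratio at $f_0$ lies in $[1/2,3/2]$. Therefore
\[
 |\rhat|_p^p\le(3/2)^p+2du/\theta\le(3/2)^p+1/8\le2^p,
\]
and the instance is admissible.

On $\EC$, a successful output $\widetilde r$ satisfies
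$\lambda\|w_{\widetilde r}-w^\circ\|\le\lambda(\eta+N\Gamma h)\le\tau\sqrt t/(500\sqrt d)$. A
correct algorithm achieves this with probability at least $0.97\cdot2/3>1/6$. By
Lemma~\ref{lem:reduction}, it makes more than $d/60$ products. Taking the supremum over pairs
completes the proof. \qed

\begin{remark}
These instances have $k(X_i,X_i)=1$ and $k(Y_j,Y_j)^{1/2}\le2+2\lambda(|z|+|z_1|)$. For the pairs
used in Corollary~\ref{cor:power}, $|z|$ is bounded in terms of $\psi$: either $r=1$, or
$\beta>1$ and $\varphi'$ is bounded on $[1,\infty)$. For KMM we have $z=z_1=0$. So the lower
bounds in Table~\ref{tbl:main} hold for kernels that are bounded on both samples.
\end{remark}

\section{Proof of Theorem~\ref{thm:prob}}\label{app:prob}

We use the features of Appendix~\ref{app:features} with $\varepsilon=\lambda/n$, together with
one more unit vector,
\[
 f_*=\sqrt{1-t}\,e_1+\sqrt t\,\big(a+\sqrt{1-\|a\|^2}\,e_2\big).
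\]
For small universal constants $c_2$ and $c_3$, the parameters in the two cases are
\[
 \text{(a)}\ \ d=\Big\lfloor\frac{c_2(n/\lambda)^{1/4}}{\sqrt\ell}\Big\rfloor,\ \ t=\frac14;
 \qquad\qquad
 \text{(b)}\ \ d=\Big\lfloor\frac{c_2(n/\lambda)^{1/6}}{\sqrt\ell}\Big\rfloor,\ \
 t=\frac{c_3}{d^2L^2}.
\]
In both cases $d\to\infty$ and $d\le n^{3/4}/\sqrt\ell$. We work on the event $\EC$.

\paragraph{Realization by the kernel.}
In case (a), the features are points of the unit sphere of $\Real^{2d+3}\subset\Real^n$.

In case (b), the Gram matrix of the $f_j^\pm$ and $f_*$ is $(1-t)\one\one^\top+tZ$. Here $Z$ is
the Gram matrix of the unit vectors $\bar a_j\pm a_j$ and $a+\sqrt{1-\|a\|^2}e_2$. The Gram matrix
of the first $2d$ of these has the eigenvalues of $2V$ and $2(I-V)$. The last vector is at
distance at least $\sqrt3/2$ from their span. By \eqref{eq:V}, for a universal $c_4>0$,
\[
 \frac{c_4}{d^2L^2}I\preceq Z\preceq3I .
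\]
Since $Z$ has unit diagonal, the Schur product theorem gives $0\preceq Z^{\circ j}\preceq3I$ for
every entrywise power $Z^{\circ j}$, $j\ge1$. Let $t'=t/(1-t)$. The matrix $\Sigma$ with entries
$\log(1+t'Z_{il})$ satisfies
\[
 \Sigma=\sum_{j\ge1}\frac{(-1)^{j+1}(t')^j}{j}Z^{\circ j}
 \succeq t'\Big(\frac{c_4}{d^2L^2}-3t'\Big)I\succeq0
\]
if $c_3\le c_4/4$. So $\Sigma$ is the Gram matrix of points $x_i\in\Real^{2d+1}$. They satisfy
$\|x_i\|^2=-\log(1-t)$ and
\[
 \exp(-\|x_i-x_l\|^2/2)=1-t+tZ_{il}.
\]
Add a point $x_0$ on a new orthogonal axis, with $\|x_0\|^2=2\log(1/\varepsilon)$. Its kernel
value with every other point is $\varepsilon\sqrt{1-t}$. The Gaussian Gram matrix of these $2d+2$
points thus equals the Gram matrix of $f_0,f_j^\pm,f_*$. The two spans are isometric, so we may
argue with the features in both cases.

\paragraph{The distributions.}
Let $u=C_2\ell/n$ for a large universal $C_2$. The distribution $P$ gives mass $u$ to each
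$f_j^\pm$, mass $n^{-2}$ to $f_*$, and the rest to $f_0$. The distribution $Q$ gives mass
$1/(16d)$ to each $f_j^\pm$, mass $1/(1000dL)$ to $f_*$, and the rest to $f_0$.

The labels of the sampled points are independent of $H$. By Chernoff's inequality and a union
bound, with probability tending to one no $X_i$ equals $f_*$ and all other empirical frequencies
are within one percent of their means. We condition on such labels. Let $u_0,u_j^\pm$ be the
frequencies of the $X$ sample, and write
\[
 \mu=y_0f_0+\sum_{j,\pm}y_j^\pm f_j^\pm+\tau f_* .
\]
For large $n$ we have $u_0\in[0.99,1]$ and $y_0\in[0.86,0.88]$.

\paragraph{An approximate solution.}
By \eqref{eq:planted}, the projection of $f_*$ onto the span of the $f_j^\pm$ is
$\sum_{j,\pm}\frac12(\pi_j\pm\xi_j)f_j^\pm$, where
\[
 \big\{(1-t)\one\one^\top+t(I-V)\big\}\pi=(1-t)\one .
\]
The solution is $\pi=\kappa(I-V)^{-1}\one$ with
$0<\kappa\le1/(\one^\top(I-V)^{-1}\one)\le1/d$. Hence $|\pi_j|\le1$. Let $f^\perp$ be $f_*$ minus
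this projection. It has norm at most $1$ and is orthogonal to $E$ and to $e_0$. In particular,
$\kappa_0=\tau\ip{f^\perp}{f_0}$ satisfies $|\kappa_0|\le\varepsilon=\lambda/n$.

Let $r_0^\circ$ be the positive root of $u_0r=y_0+\kappa_0+\lambda/r$. It lies in $[0.8,1.6]$. Put
\[
 w^\circ=\frac\tau\lambda f^\perp-\Big(\frac1{r_0^\circ}+\frac{\kappa_0}\lambda\Big)f_0,\qquad
 r_j^{\circ\pm}=\frac{y_j^\pm+\tau(\pi_j\pm\xi_j)/2}{u_j^\pm}.
\]
Then $w^\circ$ is orthogonal to $E$, and direct substitution gives
\[
 \mu=\lambda w^\circ+u_0r_0^\circ f_0+\sum_{j,\pm}u_j^\pm r_j^{\circ\pm}f_j^\pm,\qquad
 \ip{w^\circ}{f_0}=-\frac1{r_0^\circ},\qquad |\ip{w^\circ}{f_j^\pm}|\le\frac2n .
\]
With $R=1/(16du)$, every $r_j^{\circ\pm}$ lies in $[0.9R,1.1R]$, and $2/n\le1/R$.

\paragraph{Conclusion.}
For the KL estimator, $\GC=\{(-1/r,r):r>0\}$. We apply Lemma~\ref{lem:plant} with $r=R/2$,
$r'=3R/2$ and $h=3/R=48du$. Let $\chi=\lambda d^4L^2u/t$. In both cases, $\chi$ can be made
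smaller than any given constant by the choice of $c_2$. We have
\[
 \lambda N\Gamma^2h=\frac{1536\,\chi}d,\qquad u_j^\pm\Delta r\ge\frac{0.99}{16d},\qquad
 \lambda N\Gamma h=384\,\chi\,\frac{\sqrt t}{d^{3/2}L}.
\]
So the lemma applies for small $c_2$. It gives
\[
 |\rhat|_1\le1.6+\frac{1536\,\chi}{d}+2d\cdot1.01u\cdot\frac{3R}2\le2,
\]
which proves admissibility.

Next, $\lambda d^{3/2}L/\sqrt t$ is $O(n^{3/8})$ in case (a) and $O(n^{5/12})$ in case (b). Since
$\eta\le n^{-1/2}$, we have $\lambda\eta=o(\sqrt t/(d^{3/2}L))$. Also $\tau\ge0.99/(1000dL)$. For
small $c_2$ and large $n$ it follows that
\[
 \lambda(\eta+N\Gamma h)\le\frac{\tau\sqrt t}{500\sqrt d}.
\]
By Lemma~\ref{lem:reduction}, an algorithm with at most $d/60$ products succeeds, conditionally
on $\EC$, with probability at most $1/(6\cdot0.97)+o(1)<1/4$. Some $H\in\EC$ therefore gives a
pair $P,Q$ with the stated property. \qed

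\end{document}
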